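# Calibration without Ground Truth: Matching the Best Unanimous Assessment under Any Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When a human ranking and a model's scores are merged into one assessment, a minimal requirement is *unanimity*: an item placed higher by both sources should not receive a lower score. Model-only, human-only and Aggregate-then-Calibrate assessments are all unanimous. The most accurate unanimous assessment is the isotonic regression of the ground truth on the two sources. We show that its accuracy can be matched without any ground truth. The ranking may be arbitrarily wrong, and the scores may have independent additive errors from any known laws with bounded support and density. We prove: (1) every bounded error law, in every dimension, satisfies a Stein identity to accuracy $\epsilon$ with an operator of norm $O(\log(1/\epsilon))$; (2) a polynomial-time calibration based on this identity has mean squared error within $\tilde O(n^{-1/2})$ of the best unanimous assessment in hindsight, and within $\tilde O(n^{-1/(d+1)})$ for scores on $d$ criteria; and (3) these rates are minimax optimal up to logarithms. Some knowledge of the error law is necessary. For symmetric errors on one criterion, scoring each item twice supplies it.

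## 1 Introduction

Many assessments must be issued before their accuracy can be checked. A program committee has a ranking of its submissions and a numerical score for each, but their merit becomes clear only years later. A platform has its workers' comparisons of task difficulty and a model's predictions, but it does not measure actual effort. Neither has labels from which to learn how the two sources should be combined.

Xie et al. [1] proposed Aggregate-then-Calibrate (AtC) for such tasks. AtC aggregates the judgments into a ranking and projects the model's scores onto the vectors that respect it. Its aim is to outperform both sources. Its optimality theorem, however, compares AtC only with the model, and only on the event that the whole ranking is correct. Outside that event the projection can do great harm. Suppose that the true scores are $\pm1/4$ in equal numbers and the ranking is reversed. Every vector that respects the ranking then has mean squared error at least $1/16$, however good the model is.

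We ask how well the two sources could be combined by someone who knew the truth, and whether that accuracy is attainable without knowing it. Our benchmark sees the true scores and may output any unanimous vector. It can trust the annotators in one region, trust the model in another, and combine them nonlinearly elsewhere.

To compete with it, we must estimate the total true score of items that were selected by their own noisy scores. Stein's identity [2] removes this selection bias for Gaussian errors. For a general error law, the corresponding formula divides by the characteristic function, which may be tiny or zero. Our key **insight** is that the frequencies at which we divide can be chosen. Near every integer frequency there is a complex one at which the division costs only a logarithm, and these perturbed frequencies still form a basis.

The contributions are as follows.

- **Conceptual:** We measure human–model complementarity against the best unanimous assessment in hindsight. Only one source needs an error model, and this requirement cannot be dropped.
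- **Theoretical:** Theorem 1 is a Stein identity whose constants depend on neither the error law nor the dimension. Theorem 2 matches the benchmark for every ranking, and Theorem 4 allows biased scores and estimated error laws. Theorem 5 shows that the rate is optimal.
- **Algorithmic:** Calibration remains one isotonic regression per ranking. Its objective value also selects among aggregation methods and annotator weights, without labels.

## 2 Unanimous Calibration Framework

### 2.1 Overview

There are $n\ge3$ items. Item $i$ has a fixed unknown profile $t_i\in[-\frac12,\frac12]^d$ on $d$ criteria. Its ground-truth score is $s_i=\langle w,t_i\rangle$, where $w$ is known and $\|w\|_1\le1$. When $d=1$, as in [1], we take $w=1$. We observe two sources.

- **Human Judgments:** These give a finite family $\mathcal R$ of candidate rankings. A ranking is a bijection $r:[n]\to[n]$, and a larger $r(i)$ means a better item. The family may depend on the truth in any way.
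- **Model Assessments:** These are the scores $x_i=t_i+\nu_i$.

**Assumption 1 (Errors).** The errors $\nu_i$ are independent of one another and of $\mathcal R$. The law $P_i$ of $\nu_i$ is known, is supported on $[-\frac12,\frac12]^d$, and has a density bounded by $L$.

Thus $L\geq 1$. The laws may differ between items. They may be skewed, multimodal or discontinuous, and the criteria may be dependent.

The **unanimous assessments** for a ranking $r$ form the cone
$$\mathcal U(r)=\{y\in\mathbb R^n:\ y_i\le y_j\text{ whenever }x_i\le x_j\text{ and }r(i)\le r(j)\},$$
where vectors are compared coordinatewise. Our benchmark is
$$\mathrm{OPT}=\min_{r\in\mathcal R}\ \min_{y\in\mathcal U(r)}\ \frac1n\|y-s\|_2^2 .$$
The minimum is taken after both $s$ and $x$ are revealed. The cone contains every increasing transformation of the model's scores and every vector that respects $r$, including the AtC output. It also contains every increasing combination of these.

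Two comments explain the scope of Assumption 1.

*The sources can exchange roles.* In [1], the human consensus is the truth plus Gaussian noise, and the model has an arbitrary fixed bias. If that consensus and its variance are available, they can serve as $x$, with the model supplying $r$. Nothing is then assumed about the model's bias.

*Exponential tails cost only logarithms.* Suppose that $\mathbb E e^{\|\nu_i\|_\infty/b}\le2$. With probability at least $1-1/n$, all errors satisfy $\|\nu_i\|_\infty\le b\log(2n^2)$. Given this event they remain independent, with known densities bounded by $2L$. Rescaling reduces to Assumption 1 at a polylogarithmic cost for fixed $b$ and $d$.

Throughout, $C$ and $c$ denote positive constants that depend only on $d$.

### 2.2 Stage-1: Judgment Aggregation into Candidate Rankings

The simplest choice of $\mathcal R$ is a single ranking, such as the heterogeneous Thurstone estimate [3] used in [1].

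The annotator weights can also be left open. Suppose that annotator $u\in[m]$ is summarized by a vector $b_u\in\mathbb R^n$ of ratings or net wins. Let $\mathcal R$ contain the rankings of $\sum_u\gamma_ub_u$ for all $\gamma\in\mathbb R^m$, with ties broken by index. The ranking is constant on each face of an arrangement of at most $h=\binom n2$ hyperplanes. Hence $|\mathcal R|\le\sum_{k\le m}2^k\binom hk\le n^{2m}$.

### 2.3 Stage-2: Assessment Calibration via Corrected Isotonic Regression

**Preliminary: Stein operators.** Suppose that a linear map $T_i$ satisfies $\mathbb E[\langle w,\nu_i\rangle g(x_i)]\approx\mathbb E[T_ig(x_i)]$ for every value of $t_i$. Then the observable quantity $\langle w,x_i\rangle g(x_i)-T_ig(x_i)$ is a nearly unbiased substitute for $s_ig(x_i)$. We take $T_i$ from Theorem 1 below, with $P=P_i$ and $\epsilon=1/n$.

Put $\Lambda=\log(n|\mathcal R|)$. We assume $L^d\Lambda\le n$, since otherwise the output $\hat s=0$ satisfies our bounds. Let $q$ be the largest power of two with $q^{d+1}\le Ln/\Lambda$. For a box $B\subseteq[-1,1]^d$, let $1_B^\circ$ be the Fourier series of its indicator on $[-\pi,\pi]^d$, truncated to frequencies $\|\ell\|_\infty\le n^3$.

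**Algorithm 1 (Unanimous Calibration).** Perform steps 1–3 for each $r\in\mathcal R$.

1. Partition $[-1,1]^d$ into a regular grid of boxes $B_k$, $k\in[q]^d$. Partition the items into blocks $J_b=\{i:\lceil qr(i)/n\rceil=b\}$, $b\in[q]$. Item $i$ lies in the cell $\kappa(i)=(k,b)$ for which $x_i\in B_k$ and $i\in J_b$.
2. For each cell $\kappa=(k,b)$, let $N_\kappa$ be its number of items, and compute
$$\hat S_\kappa=\sum_{i\in J_b}\Big[\langle w,x_i\rangle1_{B_k}(x_i)-(T_i1^\circ_{B_k})(x_i)\Big].$$
3. Minimize $\hat F_r(\theta)=\sum_\kappa(N_\kappa\theta_\kappa^2-2\hat S_\kappa\theta_\kappa)$ over all $\theta:[q]^{d+1}\to[-\frac12,\frac12]$ that are nondecreasing in each coordinate.
4. Let $(\hat r,\hat\theta)$ attain the smallest value. **Return** $\hat s_i=\hat\theta_{\kappa(i)}$, using the cells of $\hat r$.

For fixed $d$, the running time is polynomial in $n$ and $|\mathcal R|$ (Appendix A.2).

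## 3 Main Theoretical Results

We give guarantees of three kinds: risk estimation, robustness and optimality. Related work is discussed in Section 4, and the full proofs are in Appendices A–D.

### 3.1 Risk Estimation Guarantee

For a function $g$ that is $2\pi$-periodic in each coordinate, let $\|g\|_{\mathbb A}$ be the sum of the absolute values of its Fourier coefficients. Let $\|g\|_2$ be its norm in $L^2([-\pi,\pi]^d)$.

**Theorem 1 (Stein Identity for Every Error Law).** *Let $P$ be any probability law on $[-\frac12,\frac12]^d$, let $\|w\|_1\le1$ and $0<\epsilon\le\frac12$, and put $K=4\log(2/\epsilon)$. There is a linear map $T$ on the real functions with $\|g\|_{\mathbb A}<\infty$ such that*
$$\|Tg\|_2\le3K\|g\|_2,\qquad\|Tg\|_{\mathbb A}\le3K\|g\|_{\mathbb A},$$
*and, for $\nu\sim P$ and every $t\in[-\frac12,\frac12]^d$,*
$$\Big|\mathbb E\big[\langle w,\nu\rangle g(t+\nu)\big]-\mathbb E\big[Tg(t+\nu)\big]\Big|\le3K\epsilon\,\|g\|_{\mathbb A}.$$

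**Proof Sketch.** On an exponential, $T$ should multiply by a logarithmic derivative of the characteristic function $f$. On a small complex disc, $\log(|f|+\epsilon)$ varies by only $O(\log(1/\epsilon))$, so its gradient is of that order at some point. We move every Fourier frequency to such a point and invert the change of basis by a Neumann series. The full proof is in Appendix A.1.

**Remark.** Recovering the distribution of the true scores is a deconvolution problem. Its rate depends on $P$ and can be logarithmic [4]. Theorem 1 shows that estimating the accuracy of a scoring rule is far easier. With $\epsilon$ an inverse power of $n$, the correction has norm $O(\log n)$ for every $P$.

### 3.2 Robustness Guarantee under Arbitrary Rankings

Define
$$\delta_n=(\log n)^{d+1}\left(\frac{L^d\log(n|\mathcal R|)}{n}\right)^{1/(d+1)}.$$

**Theorem 2 (Oracle Guarantee).** *Under Assumption 1, the following hold together with probability at least $1-1/n$.*

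*(a) The output of Algorithm 1 satisfies*
$$\frac1n\|\hat s-s\|_2^2\le\mathrm{OPT}+C\delta_n .$$

*(b) For every cutoff $a\in[-\frac12,\frac12)$ and every set $A\subseteq[n]$ with $1_A\in\mathcal U(\hat r)$,*
$$\frac1n\sum_{i:\,\hat s_i>a}(s_i-a)\ \ge\ \frac1n\sum_{i\in A}(s_i-a)-C\delta_n .$$

**Proof Sketch.** By Theorem 1, the corrected total over a dyadic cube of cells is nearly unbiased, and its variance bound is proportional to the cube's volume. A level set of a monotone array splits into few dyadic cubes at each scale. Hence $\hat F_r$ is uniformly close to the objective that uses the ground truth. Finally, every unanimous vector is close to a monotone array. The full proof is in Appendix B.

**Remark.** For one criterion and one ranking, the excess error is $\tilde O(\sqrt{L/n})$. If the benchmark also chooses the weights of $m$ annotators, it is $\tilde O(\sqrt{Lm/n})$. Part (b) concerns decisions: at every acceptance cutoff, the items accepted by $\hat s$ are nearly as valuable as the best unanimous selection for $\hat r$.

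One consequence is the complementarity that AtC was designed to achieve.

**Corollary 3 (Complementarity).** *Under Assumption 1, let $d=1$, and suppose that the errors have mean zero and average variance $\sigma^2$. Let $h$ be the smallest mean squared error of a vector that respects some ranking in $\mathcal R$. Then, given $\mathcal R$,*
$$\mathbb E\,\frac1n\|\hat s-s\|_2^2\le\frac{\sigma^2h}{\sigma^2+h}+C\delta_n .$$

When $h>0$, the leading term is smaller than both the model-only error $\sigma^2$ and the best human-only error $h$. The corollary uses only weighted averages, in the manner of James–Stein shrinkage. Theorem 2 also captures every nonlinear unanimous improvement.

We next weaken the knowledge of the error law. For laws on $[-\frac12,\frac12]$, put
$$\rho(P,P')=\sup\Big\{\Big|\int e^{\mathrm i\zeta v}\,d(P-P')(v)\Big|:\ |\mathrm{Re}\,\zeta|\le n^5+1,\ |\mathrm{Im}\,\zeta|\le1\Big\}.$$
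This is at most four times the total variation distance. Unlike that distance, it is small when $P'$ is an empirical law of $P$.

**Theorem 4 (Robustness to Misspecification).** *Let $d=1$. Keep Assumption 1, except that only $L$ is known.*

*(a) Suppose that $x_i=s_i+\beta_i+\nu_i$, with fixed unknown biases satisfying $|s_i+\beta_i|\le\frac12$. Build $T_i$ from any fixed law $P_i'$ on $[-\frac12,\frac12]$. Then Theorem 2 holds with $\delta_n$ replaced by*
$$\delta_n+\frac1n\sum_i\Big(|\beta_i|+\rho(P_i,P_i')\log^2n\Big).$$

*(b) Suppose that each item is scored twice. The $2n$ errors are i.i.d. from an unknown symmetric law on $[-\frac12,\frac12]$ and are independent of $\mathcal R$. Let $x_i$ be the average of the two scores. Then the operators can be built from the data so that Theorem 2 holds with probability at least $1-C/n$.*

**Proof Sketch.** The operator is bounded whichever law it was built from, so only its bias changes. That bias is controlled by $\rho$. In (b), the half-difference of the two scores has the same law as the error of their average. The full proof is in Appendix C.

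### 3.3 Optimality Guarantee

**Theorem 5 (Lower Bounds).** *Let $\mathcal R$ consist of one fixed ranking, and let $w=(1,0,\dots,0)$.*

*(a) Suppose that $(100d)^d\le L\le n^{1/d}$. There is a known error law satisfying Assumption 1 under which every estimator has*
$$\sup_{t_1,\dots,t_n}\ \mathbb E\Big[\frac1n\|\hat s-s\|_2^2-\mathrm{OPT}\Big]\ge c\,(L^d/n)^{1/(d+1)} .$$

*(b) Let $d=1$. There are two error laws with densities bounded by $4$ such that, if the estimator is not told which one holds, its worst-case expected excess error is at least $1/64$.*

**Proof Sketch.** For (a), we choose a prior whose posterior mean is unanimous. No estimator improves on that mean. The benchmark does, by moving a constant fraction of the items toward their true scores. For (b), the same variation is noise under one law and signal under the other. The full proof is in Appendix D.

Together, Theorems 2 and 5 determine the minimax cost of having no ground truth. Up to logarithms it is $(L^d/n)^{1/(d+1)}$.

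## 4 Additional Related Work

**Isotonic Calibration.** Projection onto a correct ranking reduces error in the Isotonic Mechanism [5] and in AtC [1]. Xu et al. [6] allow an imperfect ranking in regression and pay for its inversions in the error bound. Theorem 2 contains no such term. The exponent $1/(d+1)$ is the one familiar from supervised isotonic regression on $d+1$ covariates [7]. The dyadic treatment of monotone functions [8] and the level-set description of isotonic fits [9] are standard. Competition with an oracle that knows the truth, subject to one natural restriction, follows the spirit of Robbins [10] and of Orlitsky and Suresh [11].

**Risk Estimation without Ground Truth.** The closest work minimizes a Stein-type risk estimate over rules that use side information. Zhao [12] and Ghosh et al. [13] treat squared error, and [13] obtains fast rates against classes of fixed rules. Chen et al. [14] estimate the value of threshold selections at a near-parametric rate by tolerating a very small bias. We borrow both strategies. Their identities for general nonlinear rules rely on a specific error family, chiefly the Gaussian. Approximately Gaussian errors are studied in [14, 15].

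Beyond the Gaussian case, Stein identities are known for infinitely divisible laws and certain others [16]. Operator and Fourier formulas for additive errors appear in [17–19]. The general denoising bound of [20] inherits the rate of deconvolution. We know of no earlier Stein operator with a logarithmic bound that is uniform over all bounded error laws. Our construction combines the penalized maximization behind Ekeland's principle [21] with the Paley–Wiener stability argument in the form given by Duffin and Eachus [22]. Complex frequencies are used in [23] to avoid zeros in deconvolution.

**Human–AI Complementarity.** Peng et al. [24] show that calibrated predictions alone do not permit a nontrivial guarantee of complementarity. Byun and Wilder [25] obtain guarantees from conditions on the correlation of the errors. Our guarantee instead pools information across items and uses the error law of one source.

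## 5 Conclusion

If one source has independent additive errors of known law, the best unanimous combination of a ranking and a score can be matched without ground truth. The rate is minimax optimal up to logarithms, and the guarantee holds for every ranking and every shape of the error density.

The results are theoretical. We have not optimized the logarithmic factors or the running time, and enumerating all annotator weights takes time exponential in $m$. An efficient search over those weights remains open, as does the treatment of errors shared by the two sources.

## Appendix A. Construction of the Stein Operator

### A.1 Proof of Theorem 1

We construct $T$ on complex functions. Taking its real part preserves all three bounds. The pairing $\langle\cdot,\cdot\rangle$ is bilinear throughout.

**Step 1: Choosing the frequencies.** Fix $\ell\in\mathbb Z^d$ and define the entire function
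$$f(z)=\mathbb E\,e^{\mathrm i\langle\ell+zw,\nu\rangle}.$$
Since $|\langle w,\nu\rangle|\le\frac12$, we have $|f(z)|\le e^{1/8}$ on the disc $|z|\le\frac14$. Let $z_\ell$ maximize $(|f(z)|+\epsilon)e^{-K|z|}$ on this disc.

The value at $0$ is at least $\epsilon$. On the boundary it is at most $(e^{1/8}+\frac12)\epsilon/2<\epsilon$. Hence $z_\ell$ is an interior point. For all small complex $h$, maximality and the triangle inequality give
$$|f(z_\ell+h)|+\epsilon\le(|f(z_\ell)|+\epsilon)e^{K|h|}.$$
Choose the argument of $h$ so that $|f(z_\ell+h)|=|f(z_\ell)|+|f'(z_\ell)||h|+O(|h|^2)$. Letting $|h|\to0$ yields
$$|f'(z_\ell)|\le K(|f(z_\ell)|+\epsilon).\tag{1}$$

Define
$$\mu_\ell=\frac{-\mathrm if'(z_\ell)}{|f(z_\ell)|+\epsilon}\cdot\frac{\overline{f(z_\ell)}}{|f(z_\ell)|},$$
with $\mu_\ell=0$ if $f(z_\ell)=0$. Put $\zeta_\ell=\ell+z_\ell w$. By (1), $|\mu_\ell|\le K$ and
$$\Big|\mathbb E\big[(\langle w,\nu\rangle-\mu_\ell)e^{\mathrm i\langle\zeta_\ell,\nu\rangle}\big]\Big|=|-\mathrm if'(z_\ell)-\mu_\ell f(z_\ell)|=\frac{\epsilon|f'(z_\ell)|}{|f(z_\ell)|+\epsilon}\le K\epsilon.\tag{2}$$

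**Step 2: Changing the basis.** The triangle wave
$$\tau(v)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k\sin((2k+1)v)}{(2k+1)^2}$$
equals $v$ on $[-\frac\pi2,\frac\pi2]$, and $\|\tau\|_{\mathbb A}=\frac\pi2$. Thus $\phi(x)=\sum_kw_k\tau(x_k)$ equals $\langle w,x\rangle$ on $[-1,1]^d$, and $\|\phi\|_{\mathbb A}\le\frac\pi2$.

Let $H$ and $D$ multiply the $\ell$-th Fourier coefficient by $z_\ell$ and $\mu_\ell$, respectively. Define
$$Vg=\sum_{k\ge0}\frac{(\mathrm i\phi)^k}{k!}\,H^kg .$$
In each of the norms $\|\cdot\|_2$ and $\|\cdot\|_{\mathbb A}$, multiplication by $\phi$ has norm at most $\frac\pi2$, while $\|H\|\le\frac14$ and $\|D\|\le K$. Therefore
$$\|V-I\|\le e^{\pi/8}-1<\tfrac12 .$$
It follows that $\|V\|\le\frac32$, and the Neumann series gives $\|V^{-1}\|\le2$. So $T=VDV^{-1}$ has norm at most $3K$ in both norms.

**Step 3: The identity.** The map $V$ sends $e^{\mathrm i\langle\ell,x\rangle}$ to
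$$e_\ell(x)=e^{\mathrm i\langle\ell,x\rangle+\mathrm iz_\ell\phi(x)},$$
which equals $e^{\mathrm i\langle\zeta_\ell,x\rangle}$ on $[-1,1]^d$. Let $c_\ell$ be the Fourier coefficients of $V^{-1}g$. Then $\sum|c_\ell|\le2\|g\|_{\mathbb A}$, and the series $g=\sum c_\ell e_\ell$ and $Tg=\sum c_\ell\mu_\ell e_\ell$ converge uniformly. Since $t+\nu\in[-1,1]^d$,
$$\mathbb E\big[\langle w,\nu\rangle g(t+\nu)-Tg(t+\nu)\big]=\sum_\ell c_\ell\,e^{\mathrm i\langle\zeta_\ell,t\rangle}\,\mathbb E\big[(\langle w,\nu\rangle-\mu_\ell)e^{\mathrm i\langle\zeta_\ell,\nu\rangle}\big].\tag{3}$$
Here $|e^{\mathrm i\langle\zeta_\ell,t\rangle}|\le e^{1/8}$. By (2), the sum has modulus at most $2e^{1/8}K\epsilon\|g\|_{\mathbb A}\le3K\epsilon\|g\|_{\mathbb A}$. $\square$

### A.2 Computation

Assume that the characteristic functions can be evaluated at complex arguments to inverse-polynomial accuracy in polynomial time. On the disc we have $|f'|,|f''|\le0.6$. An $\epsilon$-net of the disc therefore contains a point satisfying (1) with $2\epsilon$ in place of $\epsilon$. Using such a point changes only constants.

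Truncate the exponential and Neumann series after $O(\log n)$ terms, and truncate $\tau$ after polynomially many terms. This computes each $T_i1_B^\circ$ within $n^{-4}$ uniformly, using polynomially many frequencies. The total error in the $\hat S_\kappa$ is then $O(1)$, which the bounds below absorb. Step 3 of Algorithm 1 is a convex quadratic program in at most $Ln$ variables.

## Appendix B. Analysis of Unanimous Calibration

Condition on $\mathcal R$. The choice of $q$ and the inequality $L^d\Lambda\le n$ give
$$L\le n,\qquad q^{d+1}\le n^2,\qquad Ln\le C\Lambda q^{d+1},\qquad\Lambda q^d\log^{d+1}n\le n\delta_n.\tag{4}$$
In particular, $q\le n$.

For each ranking, let $S_\kappa=\sum_{i:\kappa(i)=\kappa}s_i$. For a set $U$ of cells, write $S(U)$, $\hat S(U)$ and $N(U)$ for the corresponding sums. Call $U$ an *upper set* if its indicator is nondecreasing. Define
$$\Delta=\max_{r\in\mathcal R}\ \max_{U\text{ upper}}|\hat S(U)-S(U)|,\qquad\Gamma=(d+1)q^d\max_{r\in\mathcal R}\max_\kappa N_\kappa .$$
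A *diagonal* of a grid is a maximal set of the form $\{\kappa,\kappa+\mathbf1,\kappa+2\cdot\mathbf1,\dots\}$. The grid $[h]^{d+1}$ has at most $(d+1)h^d$ diagonals.

### B.1 Uniform Accuracy of the Corrected Totals

**Lemma 6.** *With probability at least $1-1/n$, we have $\Delta+\Gamma\le Cn\delta_n$.*

*Proof.* **One item and one box.** The Fourier coefficients of the indicator of a box $B$ have modulus at most $\prod_k(1+|\ell_k|)^{-1}$. Hence
$$\|1_B^\circ\|_{\mathbb A}\le C\log^dn,\qquad\|1_B-1_B^\circ\|_2^2\le Cn^{-3},\qquad\|1_B^\circ\|_2^2\le|B|,$$
where $|B|$ is the volume. Put
$$Z_i(B)=\langle w,\nu_i\rangle1_B(x_i)-(T_i1_B^\circ)(x_i).$$
This is additive in $B$, and $\hat S_{(k,b)}-S_{(k,b)}=\sum_{i\in J_b}Z_i(B_k)$. The density of $x_i$ is at most $L$, so Theorem 1 gives
$$|Z_i(B)|\le C\log^{d+1}n,\qquad\mathbb EZ_i(B)^2\le CL|B|\log^2n,\tag{5}$$
and
$$|\mathbb EZ_i(B)|\le\sqrt L\,\|1_B-1_B^\circ\|_2+\frac{3K}n\|1_B^\circ\|_{\mathbb A}\le\frac{C\log^{d+1}n}{n}.\tag{6}$$

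**Bias on upper sets.** Within one rank block, an upper set is a disjoint union of at most $q^{d-1}$ score boxes. By (6),
$$|\mathbb E[\hat S(U)-S(U)]|\le Cq^{d-1}\log^{d+1}n.\tag{7}$$

**Fluctuations on dyadic cubes.** Let $E(U)$ be $\hat S(U)-S(U)$ minus its mean. For $0\le j\le\log_2q$, partition the grid into the dyadic cubes of level $j$, each of side $q/2^j$.

Such a cube $Q$ is the product of a score box of volume $2^{d-jd}$ and a fixed set of at most $2n2^{-j}$ items. By (4) and (5), $E(Q)$ is a sum of independent centered terms with total variance at most $C\Lambda(q/2^j)^{d+1}\log^2n$. There are at most $2n^2$ dyadic cubes for each ranking. Bernstein's inequality and a union bound show that, with probability at least $1-1/(2n)$, all cubes of all rankings satisfy
$$|E(Q)|\le C\Lambda(q/2^j)^{(d+1)/2}\log n+C\Lambda\log^{d+1}n.\tag{8}$$

**Fluctuations on upper sets.** Decompose an upper set $U$ into its maximal dyadic cubes. The parent of such a cube meets both $U$ and its complement. If a cube meets $U$, then every later cube on its diagonal lies inside $U$. Each diagonal of cubes therefore contains at most one of these parents. It follows that the decomposition has at most $C2^{jd}$ cubes of level $j$. Summing (8) gives
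$$|E(U)|\le C\Lambda q^d\log n\sum_j(2^j/q)^{(d-1)/2}+C\Lambda q^d\log^{d+1}n\le C\Lambda q^d\log^{d+1}n .$$
Together with (7) and (4), this bounds $\Delta$.

**Cell counts.** Each $N_\kappa$ is a sum of independent indicators, with mean at most $CLn/q^{d+1}\le C\Lambda$. By Bernstein's inequality and a union bound, all counts are at most $C\Lambda$ with probability at least $1-1/(2n)$. Then $\Gamma\le C\Lambda q^d\le Cn\delta_n$. $\square$

### B.2 Two Deterministic Facts

Call an array *feasible* if it satisfies the constraints in step 3 of Algorithm 1.

**Lemma 7.** *For every $y\in\mathcal U(r)\cap[-\frac12,\frac12]^n$, there is a feasible $\theta$ with $\sum_i|y_i-\theta_{\kappa(i)}|\le\Gamma$. If $y$ takes only the values $\pm\frac12$, so does $\theta$.*

*Proof.* For $\kappa\in\mathbb Z^{d+1}$, let $\theta_\kappa=\max\{y_j:\kappa(j)\le\kappa\}$, where an empty maximum is $-\frac12$. The restriction of $\theta$ to the grid is feasible.

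If $\kappa(j)\le\kappa(i)-\mathbf1$, then $x_j\le x_i$ and $r(j)\le r(i)$, so $y_j\le y_i$. Therefore $\theta_{\kappa(i)-\mathbf1}\le y_i\le\theta_{\kappa(i)}$, and
$$\sum_i|y_i-\theta_{\kappa(i)}|\le\max_\kappa N_\kappa\cdot\sum_{\kappa\in[q]^{d+1}}(\theta_\kappa-\theta_{\kappa-\mathbf1}).$$
The last sum telescopes to at most $1$ along each diagonal. $\square$

**Lemma 8.** *For $a\in[-\frac12,\frac12)$, the set $U=\{\kappa:\hat\theta_\kappa>a\}$ maximizes $W(\cdot)=\hat S(\cdot)-aN(\cdot)$ among upper sets, where the cells are those of $\hat r$.*

*Proof.* Let $U'$ be an upper set. Every value of $\hat\theta$ on $U$ strictly exceeds every value off $U$. Hence both $\hat\theta+\eta1_{U'\setminus U}$ and $\hat\theta-\eta1_{U\setminus U'}$ are feasible for small $\eta>0$. First-order optimality gives
$$\sum_{\kappa\in U'\setminus U}(\hat S_\kappa-N_\kappa\hat\theta_\kappa)\le0\le\sum_{\kappa\in U\setminus U'}(\hat S_\kappa-N_\kappa\hat\theta_\kappa).$$
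We have $\hat\theta_\kappa\le a$ in the first sum and $\hat\theta_\kappa>a$ in the second. So $W(U'\setminus U)\le0\le W(U\setminus U')$, which gives $W(U')\le W(U)$. $\square$

### B.3 Proof of Theorem 2

(a) Put
$$F_r(\theta)=\sum_\kappa(N_\kappa\theta_\kappa^2-2S_\kappa\theta_\kappa)=\sum_i(\theta_{\kappa(i)}-s_i)^2-\|s\|_2^2 .$$
A feasible array can be written as $\theta=-\frac12+\int_{-1/2}^{1/2}1_{\{\theta>a\}}\,da$. The whole grid and the sets $\{\theta>a\}$ are upper sets, so $|\hat F_r(\theta)-F_r(\theta)|\le3\Delta$. Consequently,
$$F_{\hat r}(\hat\theta)\le F_r(\theta)+6\Delta$$
for every $r$ and every feasible $\theta$.

Let $(r,y)$ attain OPT. Clipping $y$ to $[-\frac12,\frac12]$ preserves unanimity and cannot increase its error, so Lemma 7 applies. Squared loss is $2$-Lipschitz on this interval. Hence
$$\|\hat s-s\|_2^2\le n\,\mathrm{OPT}+6\Delta+2\Gamma .$$

(b) Apply Lemma 7 to $y=1_A-\frac12$. This gives an upper set whose items differ from $A$ in at most $\Gamma$ places. Since $|s_i-a|\le1$, Lemma 8 yields
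$$\sum_{i:\,\hat s_i>a}(s_i-a)\ge\sum_{i\in A}(s_i-a)-2\Delta-\Gamma .$$

Lemma 6 completes both parts. $\square$

### B.4 Proof of Corollary 3

Let $y$ attain the error $h$. It is fixed given $\mathcal R$. For $\lambda\in[0,1]$, the vector $\lambda x+(1-\lambda)y$ is unanimous, and its expected mean squared error is $\lambda^2\sigma^2+(1-\lambda)^2h$. Take $\lambda=h/(\sigma^2+h)$ and apply Theorem 2(a). The exceptional event contributes at most $1/n$. $\square$

## Appendix C. Analysis under Misspecification

### C.1 Proof of Theorem 4(a)

Apply Appendix B with $t_i=s_i+\beta_i$. The biases change each $\hat S(U)-S(U)$ by at most $\sum_i|\beta_i|$. The bounds (5) and (8) use only the norms of $T_i$ and the density bound for $P_i$. They therefore remain valid, as does the bound on $\Gamma$. Only (6) needs to be replaced.

Fix an item and an interval $B$. Let $\zeta_\ell$, $\mu_\ell$ and $c_\ell$ come from Appendix A.1, applied to $P_i'$ and $g=1_B^\circ$. The identity (3) holds for $\nu\sim P_i$ as well.

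**Low frequencies.** Let $|\ell|\le n^5$ and write $\rho=\rho(P_i,P_i')$. At $\zeta_\ell$, the two characteristic functions differ by at most $\rho$. By Cauchy's estimate on a disc of radius $\frac34$, their derivatives differ by at most $\frac43\rho$. Combining this with (2) for $P_i'$ gives
$$\big|\mathbb E_{P_i}[(\nu-\mu_\ell)e^{\mathrm i\zeta_\ell\nu}]\big|\le CK(\rho+1/n).$$

**High frequencies.** For every $\ell$, the same expectation has modulus at most $CK$. It remains to bound the tail of $(c_\ell)$.

Weight the $\ell$-th Fourier coefficient in $\|\cdot\|_{\mathbb A}$ by $\omega(\ell)=1+\sqrt{|\ell|/n^3}$, and call the resulting norm $\|\cdot\|_*$. Since $\omega(\ell+k)\le\omega(\ell)\omega(k)$, this norm is submultiplicative. For $n\geq3$,
$$\|\tau\|_*=\frac\pi2+\frac4{\pi n^{3/2}}\sum_{k\ge1\text{ odd}}k^{-3/2}<2 .$$
Thus $\|V-I\|_*\le e^{1/2}-1<\frac23$, and $\|V^{-1}\|_*\le3$. It follows that $\sum|c_\ell|\omega(\ell)\le3\|1_B^\circ\|_*\le C\log n$. In particular, $\sum_{|\ell|>n^5}|c_\ell|\le C(\log n)/n$.

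Substitute these estimates into (3) and add the truncation term from (6). The result is
$$|\mathbb EZ_i(B)|\le C\big(\rho(P_i,P_i')+1/n\big)\log^2n .$$
When $d=1$, an upper set meets each rank block in a single interval. Summing over the items gives the required bound on $\Delta$, and Appendix B.3 applies unchanged. $\square$

### C.2 Proof of Theorem 4(b)

By symmetry, the half-difference of an item's two scores has the law $P$ of the averaged error. Split the items by the parity of their index. For each half, build the operator from the empirical law $P'$ of the half-differences in the other half.

For $|v|\le\frac12$, the map $\zeta\mapsto e^{\mathrm i\zeta v}$ is bounded by $2$ and is $1$-Lipschitz on the rectangle defining $\rho$. That rectangle has a $1/n$-net of polynomial size. Hoeffding's inequality on the net gives $\rho(P,P')\le C\sqrt{(\log n)/n}$ for both halves, with probability at least $1-1/n$.

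Condition on one half. The items in the other half are independent, and their operator is fixed. The arguments of Appendices B.1 and C.1 therefore bound their contribution to $\Delta$. Exchange the halves and add the two bounds. The additional term in the error is at most $C(\log n)^{5/2}/\sqrt n\le C\delta_n$. $\square$

## Appendix D. Lower Bounds

### D.1 Proof of Theorem 5(a)

Relabel the items so that $r(i)=i$. Put $b=1/(100d)$ and $G=\lfloor b^dL\rfloor$. Then $G\ge b^dL/2$, $G\ge1$ and $G^d\le n$. Let $\psi(v)=1/(1+e^{-v})$.

**The error law.** Draw $u$ uniformly from the slab
$$\Big\{u\in\mathbb R^d:\ u_1,\dots,u_{d-1}\in[0,b],\ \ \textstyle\sum_ku_k\in[0,b/G]\Big\}.$$
The slab has volume $b^d/G$, and its points satisfy $\|u\|_\infty\le0.01$. Put $v(u)=(G/b)\sum_ku_k\in[0,1]$. Draw a sign $\eta$ with $\Pr(\eta=-1\mid u)=\psi(v(u))$, and set $\nu=\frac\eta4\mathbf1+u$. This law has density at most $G/b^d\le L$.

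**The prior.** Write $G(i-1)/n=g_i+f_i$, where $g_i$ is an integer and $f_i\in[0,1)$. Draw independent signs $\xi_i$ with $\Pr(\xi_i=1)=\psi(f_i)$. Set
$$s_i=\frac{\xi_i}4-\frac{bg_i}G,\qquad t_i=s_i\mathbf1 .$$

Let $(\eta_i,u^{(i)})$ generate the error of item $i$. Observing $x_i$ is equivalent to observing $u^{(i)}$ and the *level* $\xi_i+\eta_i\in\{-2,0,2\}$. On the levels $\pm2$, the posterior mean $\bar s_i$ equals $s_i$. On level $0$, the posterior log-odds of $\xi_i=1$ are $\lambda_i=f_i+v(u^{(i)})\in[0,2]$, so
$$\bar s_i=\tfrac14\tanh(\lambda_i/2)-bg_i/G .$$
Every estimator has prior-averaged risk at least that of $\bar s$.

**The posterior mean is unanimous.** Suppose that $i<j$ and $x_i\le x_j$. The level of $i$ is then at most the level of $j$. If the levels differ,
$$\bar s_j-\bar s_i\ge\tfrac14(1-\tanh1)-0.01>0.04 .$$
If they agree, summing the coordinates of $x_j-x_i$ gives $v(u^{(j)})-v(u^{(i)})\ge d(g_j-g_i)$. Since $g_j\ge g_i$, this almost surely forces $g_i=g_j$. Hence $f_i\le f_j$ and $u^{(i)}\le u^{(j)}$. On the levels $\pm2$ we obtain $\bar s_i=\bar s_j$. On level $0$, the derivative of $\frac14\tanh(\lambda/2)$ exceeds $0.05$ on $[0,2]$, so
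$$\bar s_j-\bar s_i\ge0.05(\lambda_j-\lambda_i)\ge0.05\max\Big\{|f_j-f_i|,\ \frac Gb\|u^{(j)}-u^{(i)}\|_\infty\Big\}.\tag{9}$$

**The benchmark improves on it.** Put $\alpha=\frac14(G^d/n)^{1/(d+1)}\le\frac14$. Call $j\ne i$ a *neighbor* of $i$ if $g_j=g_i$ and the maximum in (9) is at most $\alpha$. The expected number of neighbors of $i$ is at most
$$\frac{2\alpha n}G\cdot\Big(\frac{2b\alpha}G\Big)^d\frac G{b^d}=\frac{(2\alpha)^{d+1}n}{G^d}\le\frac14 .$$
Call $i$ *free* if it is on level $0$ and has no neighbor. Both $\psi(f_i)$ and $\psi(v(u^{(i)}))$ are at least $\frac12$. Given all the $u^{(j)}$, item $i$ is therefore on level $0$ with probability at least $\frac12$. So each item is free with probability at least $\frac38$.

Define
$$y_i=\bar s_i+\frac\alpha{40}\,\xi_i\,1\{i\text{ is free}\}.$$
By (9) and the gap between levels, $y\in\mathcal U(r)$ almost surely. A free item has $\xi_i(s_i-\bar s_i)\ge\frac14(1-\tanh1)>0.05$. Its squared error therefore falls by at least $\frac\alpha{40}(0.1-\frac\alpha{40})\ge\frac\alpha{500}$. Thus
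$$\mathbb E\,\mathrm{OPT}\le\mathbb E\,\frac1n\|\bar s-s\|_2^2-\frac{3\alpha}{4000}.$$
Every estimator has prior-averaged excess error at least $3\alpha/4000\ge c(L^d/n)^{1/(d+1)}$. The same bound holds for some fixed value of $(t_1,\dots,t_n)$. $\square$

### D.2 Proof of Theorem 5(b)

Let the $\xi_i$ be uniform on $\{\pm\frac14\}$ and the $u_i$ be uniform on $[-\frac18,\frac18]$, all independent. In the first model, $s_i=0$ and $\nu_i=\xi_i+u_i$. In the second, $s_i=\xi_i$ and $\nu_i=u_i$.

Both models produce the observations $x_i=\xi_i+u_i$. In both, $s_i$ is a nondecreasing function of $x_i$, so $\mathrm{OPT}=0$. Every estimate satisfies $\hat s_i^2+(\hat s_i-\xi_i)^2\ge\frac1{32}$. The two average risks thus sum to at least $\frac1{32}$. One of them is at least $\frac1{64}$, and so is the risk at some fixed $s$ in that model. $\square$
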